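# On Error Bounds for Robust High Dimensional Generalized Linear Models via Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\ell_2$ error bound of Yang, Tewari and Ravikumar for sparse generalized linear models (GLMs) with sparse gross errors in the output space. It covers their whole range $n\ge L\max(s,k)\log p$, for sub-Gaussian covariates, true parameters of bounded norm, and uncorrupted responses with at most log-normal tails. The same two lemmas give their parameter space bound when the variance function grows at most exponentially. The linear, logistic and Poisson models satisfy both noise conditions. The original statements contain no such condition, and we show that both are false without one. The proof uses one union bound over the integer lattice and one random rounding.

## 1 Introduction

Suppose that a GLM has an $s$-sparse parameter in $\mathbb R^p$, and that $k$ of its $n$ responses are corrupted. One can estimate the parameter and the corruptions jointly, with an $\ell_1$ penalty on each. Yang *et al.* [2013] proposed two such estimators, which place the corruptions in the *parameter space* and in the *output space* respectively. Their main result, Theorem 2 of that paper, bounds the error of the second estimator, whose objective is non-convex. Its analysis must control a possibly heavy-tailed noise term, the curvature of the likelihood, and the interaction between the two unknown vectors. In this paper we handle all three by one elementary argument.

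**Existing Research: Robustness and Sparsity.** The proceedings paper of Yang *et al.* [2013] states its theorems without proofs, and we know of no complete published proof. The closest complete analyses concern linear regression. Nguyen and Tran [2013] treat Gaussian designs through an extended restricted eigenvalue condition. Dalalyan and Thompson [2019] use the inequalities of Gordon and Chevet, Gaussian concentration and peeling. They also exploit optimality in the regression block alone, as we do. Thompson [2020] treats sub-Gaussian designs by generic chaining. Passing to GLMs normally requires restricted strong convexity in addition, which is proved by truncation, symmetrization, contraction and peeling [Negahban *et al.*, 2012; Wainwright, 2019]. Heavy-tailed noise calls for a multiplier inequality such as that of Mendelson [2016]. Guarantees for all stationary points of non-convex problems with $\ell_1$ constraints appear in Loh and Wainwright [2015].

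**Existing Research: Random Discretization.** Replacing a vector by a random discrete one with the same mean is Maurey's method [Pisier, 1981]. Its coordinatewise form is the randomized rounding of Raghavan and Thompson [1987]. Oliveira [2016] transfers quadratic lower bounds from sparse vectors to all vectors in this way, and Livshyts [2021] controls the rounding error by column norms. Barron *et al.* [2008] combine random sampling with a grid weighted by the $\ell_1$ norm. Van de Geer [2007] avoids chaining and peeling for Lipschitz losses with fixed design. We borrow these ideas. We also use a first-moment lower bound in the spirit of Koltchinskii and Mendelson [2015], and a self-normalized exponential moment of the kind studied by de la Peña *et al.* [2009].

Our contributions are as follows.

1. We prove the output space bound for sub-Gaussian covariates, true parameters of bounded norm, and responses with at most log-normal tails. The three random terms are controlled together, using only the inequalities of Markov, Jensen and Hölder. Non-convexity is avoided by using optimality in whichever block has the larger error. No chaining, contraction, peeling or cone condition is needed.
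2. When the variance function grows at most exponentially, the same lemmas give the parameter space bound in a sharper form that does not involve $k$.
3. We exhibit a GLM that meets all the printed hypotheses of Yang *et al.* [2013] and violates both bounds. Some upper bound on the noise therefore has to be added.

We do not consider their Theorem 3, on the convergence of projected gradient descent.

## 2 Problem Statement and Setup

Throughout, $n,p\ge2$, $1\le s\le p$ and $1\le k\le n$. The unknowns satisfy $\|\theta^\star\|_0\le s$, $\|\theta^\star\|_2\le a_0$ and $\|e^\star\|_0\le k$. The design matrix $X$ has rows $x_i$, and $\eta_i=\langle\theta^\star,x_i\rangle$. We use the exponential family

$$\mathbb P(y\mid\alpha)=\exp\Big\{\frac{h(y)+y\alpha-A(\alpha)}{c(\sigma)}\Big\},\tag{1}$$

where $A=+\infty$ outside the natural domain.

The pairs $(x_i,\bar y_i)$ are independent. Given $x_i$, the variable $\bar y_i$ has law (1) with parameter $\eta_i+o_i$, which lies in the interior of the domain. The offsets $o_i$ are deterministic and satisfy $|o_i|\le b_0$; they are specified in Sections 3 and 4. The noise $\xi_i=\bar y_i-A'(\eta_i+o_i)$ has mean zero given $x_i$.

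**Assumption 1.** *The $x_i$ are i.i.d., and every unit vector $v$ satisfies $\mathbb E e^{\langle v,x_i\rangle^2/\kappa^2}\le2$ and $\mathbb E\langle v,x_i\rangle^2\ge\lambda_{\min}>0$.*

**Assumption 2.** *$A''$ is bounded away from zero on each bounded subset of the interior of the domain.*

**Assumption 3.** *For some $\nu>0$ and all $t\ge0$, we have $\mathbb P(|\bar y_i|>\nu e^{\nu\sqrt t})\le\nu e^{-t}$.*

Assumption 1 follows from either design assumption of Yang *et al.* [2013], and Assumption 2 follows from their lower bound on $A''$. Assumption 3 is the added condition on the noise. Constants $c,C$ may change from line to line. They depend only on the family (1) and on $\kappa,\lambda_{\min},\nu,a_0,b_0$, and also on the tuning constants once those have been fixed.

**Examples.** The linear, logistic and Poisson models satisfy Assumption 2 and the growth condition

$$A\text{ is finite on }\mathbb R,\qquad A''(\alpha)\le Ce^{C|\alpha|}.\tag{2}$$

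Under Assumption 1, condition (2) implies Assumption 3. Indeed, for $\alpha=\eta_i+o_i$,

$$\mathbb E\big[e^{\pm\bar y_i/c(\sigma)}\mid x_i\big]=e^{(A(\alpha\pm1)-A(\alpha))/c(\sigma)}.$$

So outside an event of probability $4e^{-t}$, we have both $|\bar y_i|\le Ce^{C|\alpha|}+c(\sigma)t$ and $|\alpha|\le b_0+\kappa a_0\sqrt t$.

Exponential regression needs $\eta_i<0$, and hence a non-centered design, which Assumption 1 allows. It satisfies Assumptions 2 and 3 when the $\eta_i$ are bounded away from zero.

For either estimator below, we write $\Delta=\widehat\theta-\theta^\star$ and $\Gamma=\widehat e-e^\star$.

## 3 Modeling gross errors in the parameter space

Here $e^\star$ is deterministic, $o=\sqrt n\,e^\star$, and we observe $y=\bar y$. The estimator minimizes

$$\frac1n\sum_{i=1}^n\Big[A\big(\langle\theta,x_i\rangle+\sqrt n e_i\big)-y_i\big(\langle\theta,x_i\rangle+\sqrt n e_i\big)\Big]+\lambda_{n,\theta}\|\theta\|_1+\lambda_{n,e}\|e\|_1\tag{3}$$

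over $\|\theta\|_2\le a_0$ and $\|e\|_2\le b_0/\sqrt n$.

### 3.1 $\ell_2$ Error Bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (2) hold, and that $\|e^\star\|_2\le b_0/\sqrt n$. Take any $\lambda_{n,e}\ge0$, and take $\lambda_{n,\theta}=2c_1\sqrt{\log p/n}$ with $c_1$ sufficiently large. There are constants $K,c_3,c_4$ such that, with probability at least $1-K/n$, every minimizer of (3) satisfies*

$$\|\Delta\|_2+\|\Gamma\|_2\le c_3\,\frac{\sqrt{s\log p}+n^{c_4/\sqrt{\log n}}}{\sqrt n}.$$

After enlarging $c_3$, this implies the bound $c_3(\sqrt{s\log p}+\sqrt{k\log n})/n^{1/2-c_4/\sqrt{\log n}}$ in Theorem 1 of Yang *et al.* [2013].

## 4 Modeling gross errors in the output space

Here $o=0$, and we observe $y=\bar y+\sqrt n\,e^\star$. The vector $e^\star$ may depend on the data. The estimator minimizes

$$F(\theta,e)=\frac1n\sum_{i=1}^n\Big[\tfrac12(y_i-\sqrt n e_i)^2-(y_i-\sqrt n e_i)\langle\theta,x_i\rangle+A(\langle\theta,x_i\rangle)\Big]+\lambda_{n,\theta}\|\theta\|_1+\lambda_{n,e}\|e\|_1\tag{4}$$

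over $\|\theta\|_1\le a_0\sqrt s$ and $\|e\|_1\le b_0\sqrt k$.

Call a feasible pair *blockwise optimal* if it minimizes $F$ in each block with the other block fixed. Since $F$ is convex in each block, every global or local minimizer is blockwise optimal.

### 4.1 $\ell_2$ Error Bound

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\|e^\star\|_2\le b_0$. Take*

$$\lambda_{n,\theta}=\max\Big\{2c_1\sqrt{\tfrac{\log p}{n}},\ c_2\sqrt{\tfrac{\max(s,k)\log p}{sn}}\Big\},\qquad
\lambda_{n,e}=\max\Big\{\frac{2}{c''n^{1/2-c'/\sqrt{\log n}}},\ c_3\sqrt{\tfrac{\max(s,k)\log p}{kn}}\Big\},$$

*where $c_1$, $c'$ and $1/c''$ are sufficiently large and $c_2,c_3\ge0$ are arbitrary constants. There are constants $K,L,c_4$ such that, if $n\ge L\max(s,k)\log p$, then with probability at least $1-K/n$ every blockwise optimal pair satisfies*

$$\|\Delta\|_2+\|\Gamma\|_2\le c_4B,\qquad B:=\max\Big\{\frac{\sqrt k}{n^{1/2-c'/\sqrt{\log n}}},\ \sqrt{\frac{\max(s,k)\log p}{n}}\Big\}.$$

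**Remarks.** The estimator, tuning, sample size and rate are those of Theorem 2 of Yang *et al.* [2013]. We do not need $p\ge n$. Their probability is misprinted as $1-n^K$. Our statement covers both natural readings, $1-K/n$ and $1-n^{-K}$ for some $K>0$, since $K/n\le n^{-1/2}$ when $L$ is large.

## 5 Proofs of the Error Bounds

Put $\zeta_i=1+|\xi_i|$. Assumption 3 gives $\mathbb E\bar y_i^4\le C$, and hence $\mathbb E\zeta_i^4\le C$. By Chebyshev's inequality and a union bound, with probability at least $1-C/n$,

$$\frac1n\sum_i\zeta_i^2\le C,\qquad \|\eta\|_\infty\le C\sqrt{\log n},\qquad\|\bar y\|_\infty\le Ce^{C\sqrt{\log n}}.\tag{5}$$

### 5.1 Three Inequalities from One Rounding

Define

$$N(v)=\sqrt{\frac{\log p}{n}}\,\|v\|_1+\sqrt{\frac{\log n}{n}}\,\|v\|_2 .$$

**Lemma 1.** *Suppose that Assumptions 1 and 3 hold and that $\log p\le n$. Fix $\ell\ge0$. There are positive constants $M,c_0,C$, independent of $\ell$, with the following property. Let $I=\{i:|\eta_i|\le M\}$. With probability at least $1-C/n$, (5) holds and, for all $v\in\mathbb R^p$ and $g\in\mathbb R^n$,*

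$$\frac1n\langle\xi,Xv\rangle\le CN(v),\tag{6}$$

$$\frac1n\sum_{i\in I}|\langle x_i,v\rangle|\ge c_0\|v\|_2-CN(v),\tag{7}$$

$$\frac{|\langle g,Xv\rangle|}{\sqrt n}\le C\sqrt{\frac\ell n}\,\|g\|_1\|v\|_2+C\|g\|_2\big(N(v)+e^{-\ell/2}\|v\|_2\big).\tag{8}$$

*Proof.* **One vector.** Fix $a\ne0$ and $t>0$. Put $z_i=\langle x_i,a\rangle/(\kappa\|a\|_2)$, so that $\mathbb Ee^{z_i^2}\le2$. Let $f_i$ be either $\xi_iz_i$ or $-|z_i|\mathbf 1\{i\in I\}$. In both cases $|f_i|\le\zeta_i|z_i|$.

Dropping the index, we have for every $\gamma>0$

$$e^{\gamma f-\gamma^2\zeta^2}\le(1+\gamma f)e^{-\gamma^2\zeta^2}+\gamma^2f^2e^{z^2/4}\le1+\gamma f+\gamma^2\zeta^2\big(|z|+z^2e^{z^2/4}\big).$$

The first step uses $e^w\le1+w+w^2e^{|w|}$ and $\gamma\zeta|z|-\gamma^2\zeta^2\le z^2/4$. The second uses $1-e^{-\gamma^2\zeta^2}\le\gamma\zeta$. By Cauchy–Schwarz, the right side has expectation at most $1+\gamma\mathbb Ef+C\gamma^2\le e^{\gamma\mathbb Ef+C\gamma^2}$. Multiply over $i$, take $\gamma=\sqrt{t/n}$, and apply Markov's inequality. Except with probability $e^{-t}$,

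$$\frac1n\sum_i(f_i-\mathbb Ef_i)\le\sqrt{\frac tn}\Big(C+\frac1n\sum_i\zeta_i^2\Big).\tag{9}$$

For the first choice of $f_i$, the mean is zero. For the second, Hölder's inequality gives

$$\mathbb E|z_i|\ge\frac{(\mathbb Ez_i^2)^{3/2}}{(\mathbb Ez_i^4)^{1/2}}\ge c,\qquad \mathbb E|z_i|\mathbf 1\{i\notin I\}\le\mathbb P(|\eta_i|>M)^{1/2}\le\frac{\kappa a_0}{M}.$$

So we can fix $M$ and $c_0>0$ such that $\kappa\,\mathbb E|z_i|\mathbf 1\{i\in I\}\ge2c_0$.

Next, $\mathbb Ee^{(z_i^2-\ell)_+}\le1+2e^{-\ell}$. By Markov's inequality, $\sum_i(z_i^2-\ell)_+\le t+2ne^{-\ell}$ except with probability $e^{-t}$. Since $|z_i|\le\sqrt\ell+(z_i^2-\ell)_+^{1/2}$, it then follows for all $g$ that

$$|\langle g,z\rangle|\le\sqrt\ell\,\|g\|_1+\|g\|_2\sqrt{t+2ne^{-\ell}}.\tag{10}$$

**The lattice.** Apply (9) and (10) to every nonzero $a\in\mathbb Z^p$, with $t=t(a):=\|a\|_1\log(3p)+\log n$. The failure probabilities are summable:

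$$\sum_{a\in\mathbb Z^p}e^{-t(a)}=\frac1n\Big(1+\frac2{3p-1}\Big)^p\le\frac en .$$

So with probability at least $1-C/n$, (5) holds and (6)–(8) hold at every $a\in\mathbb Z^p$, with $2c_0$ in place of $c_0$ and with

$$\delta(a):=\|a\|_2\sqrt{t(a)/n}$$

in place of $N(a)$. We may also assume that each column $X_j$ satisfies $\|X_j\|_2^2\le3\kappa^2n$. By Markov's inequality, this fails with probability at most $p\,2^ne^{-3n}\le1/n$.

**Rounding.** Fix such a sample and a vector $v\ne0$. Let $\varepsilon=\min\{1,c_0/(2\kappa)\}$. Since (6)–(8) are homogeneous in $v$, we may rescale so that

$$\|v\|_1=\varepsilon^2\|v\|_2^2.$$

Round each $v_j$ independently to an adjacent integer $a_j$, with mean $v_j$. Write $\mathsf E$ for expectation over the rounding. Then $\mathsf E|a_j|=|v_j|$ and $\operatorname{Var}(a_j)\le|v_j|$. Consequently,

$$\mathsf E\|a\|_2^2\le2\|v\|_2^2,\qquad \mathsf E\|X(a-v)\|_2^2=\sum_j\|X_j\|_2^2\operatorname{Var}(a_j)\le c_0^2n\|v\|_2^2 .$$

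By Cauchy–Schwarz and the identity $\|v\|_2\sqrt{\|v\|_1}=\|v\|_1/\varepsilon$,

$$\mathsf E\,\delta(a)\le\sqrt2\,\|v\|_2\sqrt{\frac{\|v\|_1\log(3p)+\log n}{n}}\le CN(v).$$

The left sides of (6) and (8) are convex in $v$. Both inequalities therefore follow by averaging their lattice versions. For (7), the triangle inequality and $\mathsf E\|a\|_2\ge\|v\|_2$ give

$$\frac1n\sum_{i\in I}|\langle x_i,v\rangle|\ge\mathsf E\Big[\frac1n\sum_{i\in I}|\langle x_i,a\rangle|-\frac{\|X(a-v)\|_2}{\sqrt n}\Big]\ge2c_0\|v\|_2-CN(v)-c_0\|v\|_2.\qquad\square$$

### 5.2 The Regression Block

Let $D(\alpha,u)=A(\alpha+u)-A(\alpha)-A'(\alpha)u\ge0$. Sparsity of $\theta^\star$ gives

$$\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\ge\|\Delta\|_1-2\sqrt s\,\|\Delta\|_2,\tag{11}$$

and likewise for $e^\star$, $\Gamma$ and $k$.

**Lemma 2.** *Under Assumption 2, there are positive constants $C_1,c_*,C$ for which the following holds on the event of Lemma 1. Let $\lambda_{n,\theta}\ge C_1\sqrt{\log p/n}$, $\rho\ge0$ and $u=X\Delta$. Let the $\alpha_i$ be interior points of the domain with $|\alpha_i-\eta_i|\le b_0$. Suppose that*

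$$\frac1n\sum_i\big[D(\alpha_i,u_i)-\xi_iu_i\big]+\lambda_{n,\theta}\big(\|\theta^\star+\Delta\|_1-\|\theta^\star\|_1\big)\le\rho\|\Delta\|_2+\frac{\lambda_{n,\theta}}2\|\Delta\|_1.\tag{12}$$

*If $\omega:=\rho+\sqrt s\,\lambda_{n,\theta}+\sqrt{\log n/n}\le c_*$, then $\|\Delta\|_2\le C\omega$.*

*Proof.* Let $\mu>0$ be a lower bound for $A''$ at interior points of modulus at most $M+b_0+1$. For $i\in I$ and $0<\tau\le1$, Taylor's formula gives

$$D(\alpha_i,u_i)\ge\mu\int_0^{\min(\tau,|u_i|)}(|u_i|-t)\,dt\ge\mu\big(\tau|u_i|-\tau^2/2\big).$$

Insert this in (12), discard the terms $D(\alpha_i,u_i)$ with $i\notin I$, and use (6), (7) and (11):

$$\mu c_0\tau\|\Delta\|_2\le\frac{\mu\tau^2}2+CN(\Delta)+\big(\rho+2\sqrt s\,\lambda_{n,\theta}\big)\|\Delta\|_2-\frac{\lambda_{n,\theta}}2\|\Delta\|_1 .$$

For large $C_1$, the last term absorbs the $\ell_1$ part of $CN(\Delta)$. The right side is then at most $\mu\tau^2/2+C'\omega\|\Delta\|_2$. Choose $\tau=2C'\omega/(\mu c_0)$, which is at most $1$ when $c_*$ is small. This gives $\|\Delta\|_2\le\tau/c_0$. $\square$

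### 5.3 Proof of Theorem 2

Put $m=\min(s,k)$ and

$$r^2=\frac{\max(s,k)\log p+k\log(en/k)}{n}.$$

The sample size condition gives $k/n\le1/(L\log2)$, so $r$ is as small as we wish when $L$ is large. For $c'\ge1$ we have $r\le\sqrt2B$, because $1+\log n\le e^{2\sqrt{\log n}}$. Finally, $m\le p$ and $x\log(en/x)$ increases on $(0,n]$, so

$$\log n\le m\log n\le m\log p+m\log(n/m)\le nr^2 .$$

Work on the event of Lemma 1 with $\ell=\log(np/k)$. Let $R=\max(\|\Delta\|_2,\|\Gamma\|_2)$. Both $(\theta^\star,e^\star)$ and $(\widehat\theta,\widehat e)$ are feasible, so $\|\Delta\|_1\le2a_0\sqrt s$ and $\|\Gamma\|_1\le2b_0\sqrt k$. In particular, $\|\Delta\|_2\|\Gamma\|_2\le C\sqrt m\,R$. Hence (8) gives

$$\frac{|\langle\Gamma,X\Delta\rangle|}{\sqrt n}\le\frac{CR}{\sqrt n}\Big(\sqrt{k\ell}+\sqrt{s\log p}+\sqrt{m\log n}+\sqrt{mk/p}\Big)\le CrR.\tag{13}$$

We now use optimality in the block with the larger error. Note that $y-\sqrt n\,\widehat e=\bar y-\sqrt n\,\Gamma$.

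**Case 1: $R=\|\Delta\|_2$.** The inequality $F(\widehat\theta,\widehat e)\le F(\theta^\star,\widehat e)$ says that the left side of (12), with $\alpha=\eta$, is at most $-\langle\Gamma,X\Delta\rangle/\sqrt n$. By (13), condition (12) holds with $\rho=Cr$. For large $L$ we have $\omega\le Cr\le c_*$, and Lemma 2 gives $R\le Cr$.

**Case 2: $R=\|\Gamma\|_2$.** The inequality $F(\widehat\theta,\widehat e)\le F(\widehat\theta,e^\star)$ reads

$$\tfrac12\|\Gamma\|_2^2\le\frac{\langle\Gamma,\bar y-\eta\rangle}{\sqrt n}-\frac{\langle\Gamma,X\Delta\rangle}{\sqrt n}+\lambda_{n,e}\big(\|e^\star\|_1-\|\widehat e\|_1\big).$$

Since $n^{c'/\sqrt{\log n}}=e^{c'\sqrt{\log n}}$, (5) gives $\|\bar y-\eta\|_\infty\le\sqrt n\,\lambda_{n,e}$ when $c'$ and $1/c''$ are large. By (11) and (13), we obtain $\frac12R^2\le(Cr+2\sqrt k\,\lambda_{n,e})R$.

In both cases $R\le C(r+\sqrt k\,\lambda_{n,e})\le CB$. $\square$

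### 5.4 Proof of Theorem 1

The constraints give $\|\Gamma\|_2\le2b_0/\sqrt n$ and $\|\Delta\|_2\le2a_0$. We may therefore assume $\log p\le n$, and only $\Delta$ remains to be bounded. Work on the event of Lemma 1 with $\ell=0$. Put

$$\alpha_i=\eta_i+\sqrt n\,\widehat e_i,\qquad g_i=\frac{A'(\alpha_i)-A'(\eta_i+o_i)}{\sqrt n}.$$

By (2), (5) and the mean value theorem,

$$\|g\|_2\le Ce^{C\sqrt{\log n}}\|\Gamma\|_2\le\beta:=Ce^{C\sqrt{\log n}}/\sqrt n.$$

Note that $\beta$ is bounded uniformly in $n$.

Compare the values of (3) at $(\widehat\theta,\widehat e)$ and $(\theta^\star,\widehat e)$, and apply (8). The left side of (12) is at most

$$\frac{|\langle g,X\Delta\rangle|}{\sqrt n}\le C\beta\Big(\|\Delta\|_2+\sqrt{\frac{\log p}n}\,\|\Delta\|_1\Big).$$

So (12) holds with $\rho=C\beta$ when $c_1$ is large. If $\omega\le c_*$, Lemma 2 gives $\|\Delta\|_2\le C\omega$. Otherwise $\|\Delta\|_2\le2a_0\le2a_0\omega/c_*$. Since $\omega\le C(\sqrt{s\log p}+e^{C\sqrt{\log n}})/\sqrt n$, the theorem follows. $\square$

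## 6 The Need for an Upper Bound on the Noise

This section is not used in the proofs above. Let $A(\alpha)=\exp(\cosh\alpha)$ and $c(\sigma)=1$. Expanding the exponentials shows that $e^A$ is the Laplace transform of a positive measure on $\mathbb Z$, so this defines a GLM. It satisfies $A''(\alpha)\ge e^{|\alpha|}$.

Take $p=4n$, $x_i\sim N(0,I_p)$, $\theta^\star=(1,0,\dots,0)$ and $e^\star=0$, with $s=k=b_0=1$ and $a_0=2$. All the printed hypotheses of Yang *et al.* [2013] hold for large $n$, and both of their bounds are $n^{-1/2+o(1)}$.

**Proposition 1.** *In this example, fix any tuning constants. With probability tending to one, the estimator (4) has $\|\Gamma\|_2=1$, and the estimator (3) has $\|\Delta\|_2>n^{-2/5}$.*

*Proof.* All events below have probability tending to one.

*Output space.* Let $T=\max_i|\eta_i|$. The gap between the two largest $|\eta_i|$, multiplied by $\sqrt{2\log n}$, has an exponential limit law. So this gap exceeds $1/\log n$, and also $T\ge\sqrt{\log n}$. By Chebyshev's inequality, $|\xi_i|\le n\sqrt{A''(\eta_i)}$ for all $i$.

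The quantity $Q=A'(T)$ grows faster than any power of $n$. Both $n\sqrt{A''(T)}$ and $A'(T-1/\log n)$ are $o(Q)$. Thus one response has modulus $(1+o(1))Q$, and all the others are $o(Q)$. Also $\|X\widehat\theta\|_\infty\le2\max_{i,j}|X_{ij}|\le n$.

Now $\widehat e$ minimizes $\frac12\|w-e\|_2^2+\lambda_{n,e}\|e\|_1$ over the unit $\ell_1$ ball, where $w=(y-X\widehat\theta)/\sqrt n$. One coordinate of $w$ exceeds in modulus both $\lambda_{n,e}$ and every other coordinate by more than $1$. The optimality conditions then make $\widehat e$ a signed basis vector.

*Parameter space.* The singular values of an $n\times4n$ standard Gaussian matrix lie in $[\sqrt n/2,4\sqrt n]$ with probability tending to one [Davidson and Szarek, 2001]. Suppose that $\|\Delta\|_2\le n^{-2/5}$. Then $d=X\Delta+\sqrt n\,\widehat e$ satisfies $\|d\|_2\le5n^{1/10}$, and the constraint on $\theta$ is inactive. The residuals $q_i=y_i-A'(\eta_i+d_i)$ therefore satisfy $\|X^\top q\|_\infty\le n\lambda_{n,\theta}$. This gives

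$$\|q\|_2\le4n\lambda_{n,\theta}=O(\sqrt{n\log n}).\tag{14}$$

Define $U>0$ by $\cosh U=3\log\log n$, and let $J=\{i:|\eta_i|\le U\}$. On $[-U-1,U+1]$, the first four derivatives of $A$ are bounded by a power of $\log n$. Hence so is $\mathbb E\xi_i^4\mathbf 1\{i\in J\}$. Restricting to $\eta_i\in[U-0.1,U]$ shows that $\mathbb E\xi_i^2\mathbf 1\{i\in J\}\ge(\log n)^{2.7-o(1)}$. By the inequalities of Chebyshev and Markov,

$$\sum_{i\in J}\xi_i^2\ge n\log^2n,\qquad\max_{i\in J}|\xi_i|\le n^{1/3}.$$

At most $25n^{1/5}$ indices have $|d_i|>1$, and they contribute $o(n)$ to this sum. On the rest of $J$, we have $|q_i-\xi_i|\le(\log n)^C|d_i|$. Therefore $\|q\|_2\ge\frac12\sqrt n\log n$, contradicting (14). $\square$

## 7 Conclusion

For sub-Gaussian covariates and true parameters of bounded norm, the output space bound holds when the responses have at most log-normal tails. The parameter space bound holds when the variance function grows at most exponentially. Neither noise condition can simply be omitted, although we do not claim that they are the weakest possible. Both proofs reduce to three scalar exponential moment bounds, which are summed over the integer lattice and extended to all vectors by a single rounding.

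## References

A. R. Barron, C. Huang, J. Q. Li, and X. Luo. MDL, penalized likelihood, and statistical risk. In *IEEE Information Theory Workshop*, 2008.

A. S. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. In *NeurIPS 32*, 2019. arXiv:1904.06288.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.*, 145, 2021. arXiv:1811.07038.

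P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 16, 2015.

S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, 126, 2016.

S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27, 2012. arXiv:1010.2731.

N. H. Nguyen and T. D. Tran. Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Info. Theory*, 59, 2013. arXiv:1112.0391.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016. See Lemma 5.1 of arXiv:1312.2903.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

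P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750, 2020.

S. A. van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes–Monograph Series*, 55:121–134, 2007.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

E. Yang, A. Tewari, and P. Ravikumar. On robust estimation of high dimensional generalized linear models. In *IJCAI*, 2013.
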